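# Hold-Out Cross-Validated SNP Density Estimates: A Necessary and Sufficient Condition for Matching the Training-Sample Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the choice of the truncation point of the SNP density estimator by least squares cross-validation with a fixed number of hold-out samples. The data are iid from a square integrable density on $\mathbb R^d$. The estimator is a global maximizer of the likelihood, with the usual positive normal lower bound, and location and scale may be fixed or estimated. As in Coppejans and Gallant (2002), performance is measured by the integrated squared error (ISE) of the training-sample estimates. For a search over an expanding range of degrees below $n^{2/d}$, the ratio of the selected ISE to the smallest ISE tends to one in probability if and only if the true density is not itself an SNP density of finite degree. No smoothness, tail, boundedness, or rate condition is required. Convergence is almost sure when the smallest ISE is of larger order than $(\log n)^2/n$, but it is not almost sure in general. The proof rests on a lower bound of order $K^{d/2}/n$ for the ISE at degree $K$. For univariate densities with sub-Gaussian tails and Hermite smoothness $k$, with location and scale fixed, we also raise the exponent of the squared Hellinger rate from $k/(k+1)$ to $2k/(2k+1)$, up to a logarithmic factor.

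Keywords: Cross-validation, seminonparametric, SNP, oracle inequality, sieve maximum likelihood, convergence rates.

JEL Classification: C14.

## 1 Introduction and Summary

The SNP estimator of Gallant and Nychka (1987) fits a squared polynomial times a normal density by quasi maximum likelihood. Its smoothing parameter is the degree $K$ of the polynomial. Our question is when hold-out-sample cross-validation chooses $K$ as well as an oracle that knows the true density $f_o$.

Coppejans and Gallant (2002), hereafter CG, gave a sufficient condition. Their Theorem 2 states that the integrated squared error (ISE) of the training-sample estimates at the cross-validated $K$, divided by its minimum over $K$, tends to one almost surely. The result is univariate. It holds location and scale fixed, searches only over $K=O(\sqrt n)$, and clips the estimates at the maximum of $f_o$, which is unknown in practice.

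That theorem also needs two assumptions. The first makes $f_o$ differentiable and confines it between a multiple of the normal density and a polynomial times the normal density. The second requires the smallest ISE to exceed $n^{-1+\zeta}$ for some $\zeta>0$. This is a hypothesis about the estimator, and we show in Section 5 that it excludes more than the parametric case.

Two bodies of work bear on the problem. The first treats linear estimators, whose variance can be calculated. Stone (1984) proved optimality of cross-validated kernel estimates under boundedness conditions alone. Hall (1987), Celisse (2014), and Arlot and Lerasle (2016) treat projection estimates. These results use a full-sample oracle, but they do not apply to the SNP estimator, which solves a nonconcave optimization problem.

The second treats arbitrary estimators by conditioning on the training sample. See Wegkamp (1999), van der Vaart, Dudoit, and van der Laan (2006), and, for aggregation, Bellec (2017). For ISE, the remainder in these oracle inequalities is a bound on the densities, times the logarithm of the number of candidates or of an inverse prior weight, divided by $n$. Optimality follows only once the ISE is known to dominate that remainder. A hypothesis like the second assumption of CG is therefore still needed.

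We remove both assumptions and find the exact condition. The following results hold for every square integrable $f_o$ on $\mathbb R^d$, for unclipped estimates, and with location and scale either fixed or estimated. The search may cover all $K\le n^{2/d}-1$.

- Cross-validation satisfies an oracle inequality with a remainder of order $1/n$. The remainder involves neither a supremum norm nor the number of candidates (Theorem 1).
- The ISE ratio tends to one in probability if and only if $f_o$ is not an SNP density of finite degree. It does so almost surely if the smallest ISE is of larger order than $(\log n)^2/n$ (Theorem 2).
- Almost sure convergence fails for some densities that are not of finite degree (Theorem 3).

The main step is Proposition 1: whatever $f_o$ may be, the ISE at degree $K$ is at least a constant times $K^{d/2}/n$, apart from an event of small probability. For univariate Hermite projection estimates, $\sqrt K/n$ is the known order of the variance (Comte and Genon-Catalot, 2018). Lower bounds at a fixed truth are also known for least squares regression over convex classes (Chatterjee, 2014; Kur and Rakhlin, 2021). Here neither linearity nor convexity is available. We use instead a curvature bound that holds at the maximizer for every data set, and we redraw part of the sample.

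A secondary result improves the Hellinger rate of CG. In their setting and under their hypotheses, a larger truncation point gives squared Hellinger distance $O(n^{-2k/(2k+1)}\log^{3/2}n)$, where they obtain nearly $n^{-k/(k+1)}$. Cross-validation attains the same rate in ISE without knowledge of the smoothness $k$.

Section 2 sets out the definitions, and Section 3 proves three lemmas on SNP densities. Section 4 contains the lower bound and Section 5 the Hellinger rate. The cross-validation theorems are in Section 6. Section 7 describes what remains open, and Section 8 sums up.

## 2 The Estimator and the Criterion

Fix $d\ge1$ and $\epsilon_o\in(0,1)$. Let $\phi$ be the standard normal density on $\mathbb R^d$. Write $\|\cdot\|$ for the Lebesgue $L_2$ norm and $\|p\|_H^2=\int p^2\phi$. Let $\mathcal P_K$ be the set of real polynomials of total degree at most $K$ with $\|p\|_H^2=1-\epsilon_o$. The class $\mathcal F_K$ consists of the densities

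$$f(x)=[p^2(y)+\epsilon_o]\,\frac{\phi(y)}{\det\Sigma},\qquad y=\Sigma^{-1}(x-\mu),\quad p\in\mathcal P_K. \tag{1}$$

In the *free* version, $\mu$ ranges over $\mathbb R^d$ and $\Sigma$ over the symmetric positive definite matrices. In the *fixed* version, which is the one in the theory of CG, $\mu=0$ and $\Sigma$ is the identity. Results apply to both versions unless we say otherwise.

The density (1) determines $\mu$, $\Sigma$, and $p^2$, because two quadratics that differ by $O(\log|x|)$ differ by a constant. It also satisfies

$$\log f(x)\le C_K-\log\det\Sigma-|y|^2/4. \tag{2}$$

Hence the likelihood attains its maximum over $\mathcal F_K$ whenever the sample covariance is nonsingular. Let $\hat f_K$ be a global maximizer, chosen measurably and without regard to the order of the observations.

The observations $x_1,x_2,\dots$ are iid with density $f_o$. Fix $J\ge2$ and assign $x_i$ to group $i$ modulo $J$. Let $\mathcal X_j$ be the $j$th group among the first $n$ observations, and let $\hat f_{j,K}$ be the estimate computed from the other groups. Define

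$$\mathrm{CVH}(K)=\frac1J\sum_{j=1}^J\Big[\|\hat f_{j,K}\|^2-\frac{2}{\#\mathcal X_j}\sum_{x_i\in\mathcal X_j}\hat f_{j,K}(x_i)\Big],\qquad Q_n(K)=\frac1J\sum_{j=1}^J\|\hat f_{j,K}-f_o\|^2 .$$

Put

$$m=\sqrt{K+1},\qquad M=M_K=m^d .$$

The search set $\mathcal K_n$ is any nonrandom subset of $\{K:M_K\le n\}$ such that each positive integer belongs to $\mathcal K_n$ for all large $n$. Let $\hat K_n$ be the smallest minimizer of CVH over $\mathcal K_n$, and let $Q_n^*=\min_{K\in\mathcal K_n}Q_n(K)$.

To keep track of constants, take $A\ge1$ and put $I=[-A,A]^d$. Let $\mathcal D_A$ be the set of densities $f$ with

$$\|f\|\le A,\qquad \int_{I^c}f\le\eta:=\epsilon_o(1-\epsilon_o)/4 .$$

Every square integrable density belongs to some $\mathcal D_A$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $d$, $\epsilon_o$, and $A$.

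## 3 Hermite Expansions

Write $\tilde u$ for the Fourier transform of $u$, and define the Hilbert norm

$$\|u\|_{(m)}^2=(2\pi)^{-d}\int(1+|\xi|/m)^{2d}|\tilde u(\xi)|^2d\xi .$$

By Fourier inversion and the Cauchy–Schwarz inequality,

$$\|u\|_\infty\le C\sqrt M\,\|u\|_{(m)}. \tag{3}$$

The first lemma says that a difference of two SNP densities contains essentially no frequencies beyond order $m$, even when the two densities nearly cancel. The proof eliminates one term by a Wronskian, a device from the study of exponential polynomials (Voorhoeve, van der Poorten, and Tijdeman, 1975).

**LEMMA 1** Let $u=P_1e^{-\omega_1}+P_2e^{-\omega_2}$, where the $P_l$ are polynomials of degree at most $2K$ and $\omega_l(x)=\frac12(x-\mu_l)^\top\Sigma_l^{-2}(x-\mu_l)$. Suppose that $|\mu_l|\le\bar\mu$, that the eigenvalues of $\Sigma_l$ lie in $[\underline\sigma,\bar\sigma]\subset(0,\infty)$, and that $0<a<1/(2\bar\sigma^2)$. Then, with constants depending only on $d,\bar\mu,\underline\sigma,\bar\sigma,a$:

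(a) $|u(z)|\le\|u\|\exp(Cm^2-a|\mathrm{Re}\,z|^2+C|\mathrm{Im}\,z|^2)$ for $z\in\mathbb C^d$;

(b) $|\tilde u(\xi)|\le\|u\|\exp(Cm^2-c|\xi|^2)$;

(c) $\|u\|_{(m)}\le C\|u\|$ and $\|u\|_\infty\le C\sqrt M\|u\|$.

In addition, with a constant depending only on $d$ and $\epsilon_o$:

(d) every $f\in\mathcal F_K$ satisfies $\|f\|_\infty\le C\sqrt M\|f\|^2$.

**Proof** Let $S$ be the maximum of $|u|$ on the complex ball $|z|\le2m$. We first show that

$$|u(z)|\le S\,e^{Cm^2+Cm|z|}\max_l|e^{-\omega_l(z)}|. \tag{4}$$

Restrict $u$ to a complex line through $0$ and $z$. This reduces (4) to one complex variable, with $\omega_1,\omega_2$ quadratics having bounded complex coefficients. After relabeling we may suppose that $P_2\not\equiv0$. Let $z_0$ maximize $|P_2|$ on the disc $|z|\le m$, and put $P=P_2/P_2(z_0)$. Then

$$W:=e^{\omega_1}(u'P-uP'+\omega_2'uP)=P_1'P-P_1P'+(\omega_2'-\omega_1')P_1P$$

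is a polynomial of degree at most $4m^2$.

On the disc $|z|\le m$ we have $|P|\le1$. There, too, $|P'|\le2m$ by Bernstein's polynomial inequality and $|u'|\le S/m$ by Cauchy's estimate. So $|W|\le Se^{Cm^2}$ on the disc. A polynomial of degree $k$ bounded by one on the disc is bounded by $\max(1,|z|/m)^k\le e^{k|z|/m}$ everywhere. Hence

$$|P(z)|\le e^{2m|z|},\qquad |W(z)|\le Se^{Cm^2+4m|z|}.$$

For $\zeta\ne z_0$ let

$$\Pi(\zeta)=\prod_\alpha\Big|\sin\arg\frac{\zeta-z_0}{\alpha-z_0}\Big|,$$

where $\alpha$ runs over the zeros of $P$ with multiplicity. Since $|P(\xi)|=\prod_\alpha|\xi-\alpha|/|z_0-\alpha|$, we have $|P|\ge\Pi(\zeta)$ on the segment from $z_0$ to $\zeta$. When $\Pi(\zeta)>0$, integrating $(ue^{\omega_2}/P)'=We^{\omega_2-\omega_1}/P^2$ along this segment gives

$$u(\zeta)=P(\zeta)\Big[u(z_0)e^{\omega_2(z_0)-\omega_2(\zeta)}+\int_{z_0}^\zeta\frac{W(\xi)}{P^2(\xi)}e^{\omega_2(\xi)-\omega_1(\xi)-\omega_2(\zeta)}d\xi\Big].$$

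At $\xi=t\zeta+(1-t)z_0$, the exponent in the integral is $-t^2\omega_1(\zeta)-(1-t^2)\omega_2(\zeta)+O(m^2+m|\zeta|)$. Thus (4) holds at $\zeta$ with an extra factor $\Pi(\zeta)^{-2}$.

To remove that factor, average the subharmonic function $\log|u|$ over the circle $|\zeta-z|=m$. On this circle $\omega_l(\zeta)=\omega_l(z)+O(m^2+m|z|)$. Each factor of $\Pi$ has the form $|b+m\sin t|/|\zeta-z_0|$, where $b$ is real and $t$ is an angle on the circle. The mean of $\log|b+m\sin t|$ is at least $\log(m/2)$, and $|\zeta-z_0|\le|z|+2m$. So the mean of $-\log\Pi$ is at most $2K\log(4+2|z|/m)\le Cm^2+Cm|z|$. This proves (4).

Inequality (4) implies (a) with $S$ in place of $\|u\|$. Shifting the contour of the Fourier integral by a small multiple of $-i\xi$ then gives (b) with $S$ in place of $\|u\|$. By Fourier inversion,

$$S\le(2\pi)^{-d}\int|\tilde u(\xi)|e^{2m|\xi|}d\xi .$$

For a large constant $B$, the region $|\xi|>Bm$ contributes at most $S/2$. The remaining region contributes at most $e^{Cm^2}\|u\|$, by the Cauchy–Schwarz inequality and Plancherel's theorem. Hence $S\le e^{Cm^2}\|u\|$, which proves (a) and (b). Splitting the integral that defines $\|u\|_{(m)}$ at a large multiple of $m$, and using (b) and (3), gives (c).

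For (d), apply (c) in the variable $y$ of (1) to get $\|f\|_\infty\le C(M/\det\Sigma)^{1/2}\|f\|$. The term $\epsilon_o$ in (1) gives $\|f\|\ge c(\det\Sigma)^{-1/2}$. □

The next lemma describes the SNP densities that are close to $f_o$.

**LEMMA 2** There are constants $r_0,b>0$ with the following property. Let $f_o\in\mathcal D_A$ and $G=\{x\in I:f_o(x)\ge b\}$. If $f\in\mathcal F_K$ and $\|f-f_o\|\le r_0$, then $|\mu|\le C$, the eigenvalues of $\Sigma$ lie in $[c,C]$, and $f\ge2b$ on $I$. Moreover $|G|\ge c$, and the function $\psi(x)=p(y)/[p^2(y)+\epsilon_o]$ satisfies $\int_G\psi^2dx\ge c$.

**Proof** Take $r_0\le\min(1,\eta|I|^{-1/2})$. Then $\|f\|\le A+1$ and $\int_{I^c}f\le2\eta$. Let $\varphi(x)=\phi(y)/\det\Sigma$. Since $f\ge\epsilon_o\varphi$, we have $\int_I\varphi\ge1/2$ and $\|\varphi\|\le C$. The first inequality bounds the mean and variance of each marginal of $\varphi$. The second bounds $\det\Sigma$ from below. This proves the claims about $\mu$ and $\Sigma$. It follows that $c\le\varphi\le C$ on $I$, and this determines $b$.

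Since $\int_Ip^2\varphi\,dx\ge1-\epsilon_o-2\eta\ge(1-\epsilon_o)/2$, we have $\int_Ip^2dx\ge c$. Since $\|f\|\le C$, we have $\int_I(p^2+\epsilon_o)^2dx\le C$. Hölder's inequality $\int p^2\le(\int|p|)^{2/3}(\int p^4)^{1/3}$ now gives

$$c\le\int_I|p|\,dx=\int_I|\psi|(p^2+\epsilon_o)\,dx\le C\Big(\int_I\psi^2dx\Big)^{1/2}.$$

None of these constants depends on $r_0$. Finally, $|I\setminus G|\le r_0^2/b^2$ and $\psi^2\le1/(4\epsilon_o)$, so it suffices to decrease $r_0$. □

Let $B_K=\inf_{f\in\mathcal F_K}\|f-f_o\|^2$. If $B_K=0$, Lemma 2 puts the parameters of a minimizing sequence in a compact set. Therefore

$$B_K=0\quad\text{if and only if}\quad f_o\in\mathcal F_K. \tag{5}$$

The third lemma bounds the curvature of the log likelihood at its maximizer. It holds for every data set, which is why no tail condition is needed later. Let $\mathcal T_K$ be the set of real polynomials of degree at most $K/4$ that are bounded in absolute value by one on $[-2\sqrt K,2\sqrt K]^d$.

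**LEMMA 3** Let $K\ge1$, let $y_1,\dots,y_n\in\mathbb R^d$ be arbitrary, and let $p$ maximize $\sum_i\log[p^2(y_i)+\epsilon_o]$ over $\mathcal P_K$. Put

$$w=(p^2+\epsilon_o)^{1/2},\qquad h_l(y)=\big(y^{(l)}/\sqrt K\big)^K,\qquad V=1+w^{-1/2}\Big(1+\sum_{l=1}^d|h_l|^{1/2}\Big),$$

where $y^{(l)}$ is the $l$th coordinate. For $q\in\mathcal T_K$ put $\lambda_q=\langle q,p\rangle_H/(1-\epsilon_o)$ and $s_q=p(q-\lambda_qp)/w^2$. Then:

(a) $\sum_iV(y_i)\le Cn$;

(b) $|\lambda_q|\le C$ and $\sum_is_q(y_i)=0$;

(c) for $0<\tau\le c$ there is a $p_\tau\in\mathcal P_K$ such that, everywhere on $\mathbb R^d$,

$$\log\frac{p_\tau^2+\epsilon_o}{p^2+\epsilon_o}\ge2\tau s_q-C\tau^2V .$$

**Proof** Let $v$ be a polynomial of degree at most $K$ with $\langle v,p\rangle_H=0$, and put $\rho^2=1+\|v\|_H^2/(1-\epsilon_o)$. Then $\bar p=(p+v)/\rho$ belongs to $\mathcal P_K$, and

$$\log(\bar p^2+\epsilon_o)\ge\log[(p+v)^2+\epsilon_o]-\log\rho^2. \tag{6}$$

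Because $p$ is a global maximizer,

$$\frac1n\sum_i\log\frac{(p+v)^2+\epsilon_o}{w^2}(y_i)\le\log\Big(1+\frac{\|v\|_H^2}{1-\epsilon_o}\Big). \tag{7}$$

(a) We have $\|h_l\|_H^2=1\cdot3\cdots(2K-1)/K^K\le1$. Write $h_l=h+\lambda p$ with $h$ orthogonal to $p$, so that $\|h\|_H\le1$ and $|\lambda|\le C$. For a standard Cauchy variable $Z$, the Poisson integral formula gives

$$E\log[(\alpha+\beta Z)^2+\gamma^2]=\log[\alpha^2+(|\beta|+|\gamma|)^2].$$

Take $v=tZh$ in (7), with $t>0$, and average over $Z$. The result is

$$\frac1n\sum_i\log\Big(1+\frac{t^2h^2}{w^2}(y_i)\Big)\le2\log\Big(1+\frac t{\sqrt{1-\epsilon_o}}\Big)\le Ct .$$

So the proportion of the $y_i$ at which $|h|/w\ge1/t$ is at most $Ct$. The average of $(|h|/w)^{1/2}$ over the $y_i$ is then at most $1+\int_1^\infty Cx^{-2}dx$. Since $|h_l|/w\le|h|/w+C$ and $w^2\ge\epsilon_o$, part (a) follows.

(b) By Chebyshev's growth bound, a univariate polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $(2|t|)^k$ for $|t|\ge1$. Applying this along lines through the origin gives $|q(y)|\le(|y|_\infty/\sqrt K)^{K/4}$ when $|y|_\infty\ge2\sqrt K$. Hence

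$$q^2\le1+\sum_l|h_l|^{1/2},\qquad q^2w^{-1/2}\le V,\qquad\|q\|_H^2\le1+d,$$

and $|\lambda_q|\le C$. Now take $v=\tau(q-\lambda_qp)$ in (7) and let $\tau\to0$ from both sides. This gives $\sum_is_q(y_i)=0$.

(c) Keep this $v$, with $\tau$ so small that $\tau|\lambda_q|\le1/4$, and set $p_\tau=\bar p$. We have $\log\rho^2\le C\tau^2$. By (6) it suffices to show that

$$R:=\log\frac{(p+v)^2+\epsilon_o}{w^2}-\frac{2pv}{w^2}\ge-C\tau^2V .$$

At a point where $\tau|q|\le w/4$, we have $|v|\le w/2$. The second derivative of $\log(t^2+\epsilon_o)$ is at most $2/(t^2+\epsilon_o)$ in absolute value, hence at most $8/w^2$ between $p$ and $p+v$. So $R\ge-4v^2/w^2\ge-C\tau^2V$.

At a point where $\tau|q|>w/4$, we have $|v|\le2\tau|q|$ and $w^2\le16\tau^2q^2$. So

$$-R\le\log\frac{w^2}{\epsilon_o}+\frac{4\tau|q|}w\le Cw^{3/2}+\frac{16\tau^2q^2}{w^2}\le C\tau^2q^2w^{-1/2}\le C\tau^2V .\qquad\square$$

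## 4 A Lower Bound on Integrated Squared Error

We use three standard inequalities, for which see Boucheron, Lugosi, and Massart (2013). Let $U_1,\dots,U_N$ be iid copies of $U$, and let $Z=\sup_u|\sum_i[u(U_i)-Eu(U)]|$, where $u$ ranges over a separable class.

- *Talagrand's inequality.* If $|u|\le B$ and $Eu^2\le v$ on the class, then $Z\le C(EZ+\sqrt{Nvt}+Bt)$ with probability at least $1-e^{-t}$. For a single function and $t\ge1$ the term $EZ$ can be dropped, which is Bernstein's inequality.
- *Symmetrization and contraction.* Suppose the class consists of the functions $\Phi(x,g(x))$, $g\in\mathcal G$, where $\Phi(x,\cdot)$ is $L$-Lipschitz and vanishes at zero. Then $EZ\le4L\,E\sup_{g}|\sum_i\varepsilon_ig(U_i)|$, where the $\varepsilon_i$ are independent random signs.
- *Bounded differences.* Suppose a function of the $U_i$ changes by at most $B$ when one argument changes. Then it falls $t$ below its mean with probability at most $\exp[-2t^2/(NB^2)]$.

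The proof below compares the estimates from two coupled samples. Couplings have been used to bound fluctuations from below in other problems; see Chatterjee (2019).

**PROPOSITION 1** For every $f_o\in\mathcal D_A$ and every $K$ with $M_K\le3n$, the estimate from $n$ observations satisfies

$$P\Big(\|\hat f_K-f_o\|^2\le c\,\frac{M_K}n\Big)\le C\exp\big[-c\min(M_K,\sqrt n)\big].$$

**Proof** By enlarging $C$, we may suppose that $M$, and hence $n$, exceeds any given constant. Let $r=\theta\sqrt{M/n}$, where $\theta\le r_0/2$ will be chosen at the end. No constant below depends on $\theta$. Put

$$\mathcal B=\{f\in\mathcal F_K:\|f-f_o\|\le r\}.$$

We may suppose that $\mathcal B$ is not empty. Lemma 2 applies to all its members.

*Step 1: the coupling.* Since $f_o\ge b$ on $G$, an observation can be generated as follows. With probability $b|G|\ge c$ it is marked and drawn uniformly from $G$. Otherwise it is drawn from the density proportional to $f_o-b1_G$. The number $N$ of marked observations is at least $cn$, except with probability $e^{-cn}$.

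Form a second sample by replacing the marked observations $U_1,\dots,U_N$ with independent uniform draws $U_1',\dots,U_N'$ from $G$. Let $\ell,\check\ell$ be the two log likelihoods and $\hat f,\check f$ the two estimates. Given the marks and the unmarked observations, $\hat f$ and $\check f$ are iid. By Jensen's inequality,

$$P(\hat f\in\mathcal B)^2\le P(\hat f\in\mathcal B,\ \check f\in\mathcal B). \tag{8}$$

From now on, condition on the marks and the unmarked observations, with $cn\le N\le n$. Write

$$Du=\sum_{i=1}^N[u(U_i')-u(U_i)],$$

so that $\check\ell(f)=\ell(f)+D\log f$.

Suppose that $\hat f\in\mathcal B$, with parameters $(p,\mu,\Sigma)$. Regard functions of $y=\Sigma^{-1}(x-\mu)$ as functions of $x$. Lemma 3 applies to the standardized first sample. For large $K$, Lemma 2 shows that $I$ is mapped into $[-\sqrt K,\sqrt K]^d$, so $V\le C$ and $|s_q|\le C$ on $I$. Over the second sample, therefore, $V$ sums to at most $Cn$ and $s_q$ sums to $Ds_q$.

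Let $f_\tau$ have parameters $(p_\tau,\mu,\Sigma)$. Lemma 3(c) and the definitions of the two maximizers give

$$2\tau Ds_q-Cn\tau^2\le\check\ell(f_\tau)-\check\ell(\hat f)\le\check\ell(\check f)-\check\ell(\hat f)\le D\log(\check f/\hat f).$$

With $S=\sup_{q\in\mathcal T_K}Ds_q$, it follows that

$$2\tau S-Cn\tau^2\le D\log(\check f/\hat f),\qquad0<\tau\le c. \tag{9}$$

*Step 2: the left side of (9) is large.* In this step condition also on the first sample, with $\hat f\in\mathcal B$.

We first build a polynomial partition of unity. Let $k=\lfloor K/(4d)\rfloor$, let $t_j=2\pi j/(k+1)$, and let

$$F(t)=\frac{\sin^2[(k+1)t/2]}{(k+1)^2\sin^2(t/2)}$$

be the normalized Fejér kernel. For $j=0,\dots,k$, the function $\frac12[F(t-t_j)+F(t+t_j)]$ is a polynomial of degree at most $k$ in $2\sqrt K\cos t$. On $[-2\sqrt K,2\sqrt K]$ these polynomials are nonnegative and sum to one. At each point one of them is at least $2/\pi^2$, and each has integral at most $2\pi\sqrt K/(k+1)$.

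Let $\{q_j\}$ be their $d$-fold tensor products. Every signed sum $\sum_j\pm q_j$ belongs to $\mathcal T_K$. For $U$ uniform on $G$,

$$q_j(U)\ge0,\qquad\sum_jq_j(U)=1,\qquad\sum_jq_j^2(U)\ge c,\qquad Eq_j(U)\le C/M .$$

Put $v_j=\mathrm{Var}[\psi(U)q_j(U)]$. Since $\psi$ is bounded, $v_j\le C/M$. By Lemma 2, for large $M$,

$$\sum_jv_j\ge cE\psi^2(U)-C\sum_j[Eq_j(U)]^2\ge c .$$

Let $U_i''$ be further independent uniform draws from $G$, and put $D'u=\sum_i[u(U_i')-u(U_i'')]$. The variable $Y_j=D'(\psi q_j)$ is a sum of bounded symmetric terms. It has

$$EY_j^2=2Nv_j,\qquad EY_j^4\le3(EY_j^2)^2+C\,EY_j^2\le C(N/M)\,EY_j^2,$$

where we used $N/M\ge c$. Hölder's inequality gives

$$E|Y_j|\ge(EY_j^2)^{3/2}/(EY_j^4)^{1/2}\ge c\,v_j\sqrt{NM}.$$

The set $\mathcal T_K$ is symmetric, and $s_q=\psi q-\lambda_qp^2/w^2$ is linear in $q$. Thus $S=\sup_q|Ds_q|$. By the triangle inequality, for large $M$,

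$$2ES\ge E\sup_q|D's_q|\ge\sum_jE|Y_j|-C\sqrt N\ge c\sqrt{NM}.$$

By the bounded differences inequality, $S\ge c\sqrt{nM}$ except with probability $e^{-cM}$. Take $\tau$ to be a small multiple of $\sqrt{M/n}$. The left side of (9) is then at least $c_1M$ for a constant $c_1>0$.

*Step 3: the right side of (9) is small.* Drop the conditioning on $U_1,\dots,U_N$. Fix a nonrandom $f^*\in\mathcal B$, and put $u_f=\log(f/f^*)$ for $f\in\mathcal B$. Every member of $\mathcal B$ is at least $2b$ on $I$. So on $I$ the function $u_f$ is a $(2b)^{-1}$-Lipschitz function of $f-f^*$ that vanishes at zero. By Lemma 1(c),

$$\|f-f^*\|_{(m)}\le Cr,\qquad Eu_f^2(U)\le Cr^2,\qquad\sup_I|u_f|\le Cr\sqrt M .$$

Let $Z=\sup_{f\in\mathcal B}|\sum_i[u_f(U_i)-Eu_f(U)]|$, and define $Z'$ in the same way from the $U_i'$. By (3), point evaluations have norm at most $C\sqrt M$ in the Hilbert space dual to $\|\cdot\|_{(m)}$. A randomly signed sum of $N$ of them has expected norm at most $C\sqrt{NM}$. Symmetrization and contraction therefore give $EZ\le Cr\sqrt{NM}$.

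Apply Talagrand's inequality with $t=\min(M,\sqrt n)$. Except with probability $2e^{-t}$,

$$Z+Z'\le Cr\sqrt{nM}=C\theta M .$$

If both estimates lie in $\mathcal B$, the right side of (9) is at most $2(Z+Z')\le C\theta M$.

Choose $\theta$ so that this last bound is less than $c_1M$. Then both estimates can lie in $\mathcal B$ only on the exceptional events, whose total probability is at most $e^{-cn}+e^{-cM}+2e^{-t}$. Now apply (8). □

## 5 A Rate on Hellinger Distance

In this section $d=1$ and location and scale are fixed. Let $H_i$ be the Hermite polynomials that are orthonormal for $\|\cdot\|_H$, and write $h(f_1,f_2)=\|f_1^{1/2}-f_2^{1/2}\|$.

Rates for the SNP estimator were obtained by Fenton and Gallant (1996) and by CG. The entropy calculation of CG counts all $K$ coefficients. With light tails, however, the data occupy an interval of length $O(\sqrt{\log n})$, on which $\mathcal F_K$ has only about $\sqrt{K\log n}$ effective parameters. Apart from this count, the proof below is the usual bracketing argument for likelihood ratios (Wong and Shen, 1995).

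**PROPOSITION 2** Let $f_o=(g^2+\epsilon_o)\phi$, where $g=\sum_i\theta_iH_i$ and $\sum_ii\theta_i^2<\infty$. Suppose that $\int e^{ax^2}f_o<\infty$ for some $a>0$. Put $\beta_K=\sum_{i>K}\theta_i^2$. If $\log^2n\le K\le n/\log^2n$, then with probability at least $1-Cn^{-2}$,

$$h^2(\hat f_K,f_o)+\|\hat f_K-f_o\|^2\le C\rho,\qquad\rho:=\beta_K\log n+\frac{\sqrt K\log^{3/2}n}n .$$

The constants here may depend on $f_o$.

**Proof** We may take $n$ large. Let $p^*\in\mathcal P_K$ be the renormalized truncation of $g$, and let $f^*$ be its density. Then $h^2(f^*,f_o)\le\|p^*-g\|_H^2\le2\beta_K$.

The functions $H_i\sqrt\phi$ are eigenfunctions of $-d^2/dx^2+x^2/4$ with eigenvalues $i+\frac12$. Hence $\|(g\sqrt\phi)'\|^2\le\sum_i(i+\frac12)\theta_i^2$, and similarly for $p^*$. So $f_o$ and $f^*$ are bounded uniformly in $K$.

Let $R=(3a^{-1}\log n)^{1/2}$. The event $\Omega$ that all $|x_i|\le R$ has probability at least $1-Cn^{-2}$.

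We first bound the likelihood of $f^*$ from below. On $[-R,R]$ the ratio $v=(f^*/f_o)^{1/2}$ is at least $n^{-C}$. With $\lambda=1/\log n$,

$$v^{-\lambda}1_{\{|x|\le R\}}\le1-\lambda(v-1)+C(v-1)^2 .$$

This follows from Taylor's theorem when $v\ge1/2$, and from boundedness of the left side when $v<1/2$. Since $E(v-1)=-h^2(f^*,f_o)/2$ and $E(v-1)^2=h^2(f^*,f_o)$, the expectation of the left side is at most $1+C\beta_K$. By Markov's inequality, outside an event of probability $n^{-2}$ we have on $\Omega$

$$\sum_i\log\frac{f_o}{f^*}(x_i)\le\frac2\lambda(Cn\beta_K+2\log n)\le C_1n\rho. \tag{10}$$

Next we cover $\mathcal F_K$. For $f\in\mathcal F_K$, Lemma 1(c) gives $\|f\|^2\le\|f\|_\infty\le C\sqrt m\|f\|$, so $\|f\|_\infty\le Cm$. By Lemma 1(b), restricting the inverse Fourier integral to $|\xi|\le Bm$, for a large constant $B$, changes $f$ by at most $e^{-m^2}\le n^{-2}$.

In the restricted integral, replace $e^{ix\xi}$ by the first $l=\lceil e^2BmR\rceil$ terms of its Taylor series. Since $|\tilde f|\le1$, the further error on $[-R,R]$ is at most $Cme^{-l}\le n^{-2}$. Thus on $[-R,R]$ each $f$ is within $2n^{-2}$ of a real polynomial of degree less than $l$ that is bounded by $n$. A volume argument now splits $\mathcal F_K$ into at most $(Cn^3)^l\le e^{Cn\rho}$ classes, each of uniform diameter at most $6n^{-2}$ on $[-R,R]$.

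Let $L$ be a large constant. From each class that contains a density with $h^2(f,f_o)\ge L\rho$, select one such density $f_1$. On $[-R,R]$ the whole class lies below $f_1+6n^{-2}$, and

$$E\Big[\Big(\frac{f_1+6n^{-2}}{f_o}\Big)^{1/2}1_{\{|x|\le R\}}\Big]\le1-\frac{L\rho}2+\frac{\sqrt{12R}}n\le1-\frac{L\rho}4 .$$

By Markov's inequality and a union bound, the probability that $\Omega$ holds and some member of these classes has log likelihood ratio at least $-C_1n\rho$ is at most $\exp(Cn\rho-Ln\rho/4)\le n^{-2}$. Together with (10), this proves the Hellinger bound.

Finally let $\Delta=\hat f_K-f^*$. By Lemma 1(c),

$$\|\Delta\|^2\le2(\|\hat f_K\|_\infty+\|f^*\|_\infty)\,h^2(\hat f_K,f^*)\le C(1+\sqrt m\|\Delta\|)\rho .$$

So $\|\Delta\|^2\le C\rho(1+m\rho)$. The bound $\beta_K\le C/K$ and the range of $K$ give $m\rho\le C$. Also $\|f^*-f_o\|^2\le C\beta_K$, because both densities are bounded. □

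Suppose in addition that $\sum_ii^k\theta_i^2<\infty$ for some $k\ge1$. Taking $K=\lfloor n^{2/(2k+1)}\rfloor$ gives

$$h^2(\hat f_K,f_o)+\|\hat f_K-f_o\|^2=O\big(n^{-2k/(2k+1)}\log^{3/2}n\big)\quad\text{almost surely}. \tag{11}$$

The hypotheses of Proposition 1 of CG imply those of (11). Their Assumption 1 bounds $|g|$ by a polynomial, and the proof of their Lemma 2 gives the summability condition. At this $K$, the bound (11) also shows that our Proposition 1 is sharp up to the factor $\log^{3/2}n$.

Now let $g$ be a multiple of $\cos x$. Then $f_o$ belongs to no $\mathcal F_K$, and $\theta_i^2\le C/i!$. Taking $K=\lceil\log^2n\rceil$ gives an ISE of $O(n^{-1}\log^{5/2}n)$. So the requirement that the ISE exceed $n^{-1+\zeta}$ fails for this density, although it is not of finite degree.

## 6 Cross-Validation

We return to general $d$ and to both versions of the estimator. The first theorem says that CVH estimates the whole ISE curve, up to a vertical shift. As in CG, the proof conditions on the training sample and applies Bernstein's inequality. Proposition 1 takes the place of their assumptions.

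**THEOREM 1** Let $f_o\in\mathcal D_A$ and $0<\delta<1$. Put $\kappa=1$ if $f_o\le A$, and $\kappa=2$ otherwise. There are a constant $C$, depending only on $d,\epsilon_o,A,J,\delta$, and a random variable $W_n$, not depending on $K$, with the following property. For $n\ge C$ and $1\le t\le n^{1/3}$, with probability at least $1-Ce^{-t}$, every $K\in\mathcal K_n$ satisfies

$$M_K\le C[nQ_n(K)+t], \tag{12}$$

$$|\mathrm{CVH}(K)-W_n-Q_n(K)|\le\delta Q_n(K)+\frac{Ct^\kappa}n. \tag{13}$$

On the same event,

$$Q_n(\hat K_n)\le\frac{1+\delta}{1-\delta}\,Q_n^*+\frac{Ct^\kappa}n. \tag{14}$$

**Proof** Fix $j$ and put $T_K=n\|\hat f_{j,K}-f_o\|^2$. The training sample has between $n/3$ and $n$ observations. Apply Proposition 1 to each $K$ with $M_K>C_1t$. For a large constant $C_1$ we obtain

$$M_K\le C_1(T_K+t)\quad\text{for all }K\in\mathcal K_n, \tag{15}$$

except with probability at most

$$C\sum_{K:\,M_K>C_1t}e^{-cM_K}+Cn^2e^{-c\sqrt n}\le Ce^{-t}.$$

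Averaging (15) over $j$ gives (12).

Let $K_j$ minimize $T_K$ over $\mathcal K_n$. It is a function of the training sample. Put $\Delta=\Delta_{j,K}=\hat f_{j,K}-\hat f_{j,K_j}$, so that $\|\Delta\|^2\le4T_K/n$. Let $\nu_j(u)$ be the mean of $u$ over $\mathcal X_j$ minus $\int uf_o$, and put

$$t_K=t+2\log(K+1)\le t+4\log M_K\le Cn^{1/3}.$$

Condition on the training sample and use Bernstein's inequality. Except with probability $\sum_Ke^{-t_K}\le Ce^{-t}$, every $K\in\mathcal K_n$ satisfies

$$n|\nu_j(\Delta)|\le C\Big(nt_K\int\Delta^2f_o\Big)^{1/2}+Ct_K\|\Delta\|_\infty. \tag{16}$$

Note that $\int\Delta^2f_o\le A\|\Delta\|_\infty\|\Delta\|$. Suppose that (15) and (16) hold. There are two cases.

*Case 1: $T_K\le nr_0^2$.* Put $R=T_K+t$. Lemma 2 applies to both densities in $\Delta$, and (15) gives $\max(M_K,M_{K_j})\le C_1R$. By Lemma 1(c),

$$\|\Delta\|_\infty\le CR/\sqrt n,\qquad n\int\Delta^2f_o\le CR^{3/2}.$$

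For large $n$, (16) and Young's inequality give

$$n|\nu_j(\Delta)|\le CR^{3/4}[t+4\log(C_1R)]^{1/2}+CRn^{-1/6}\le\tfrac\delta2T_K+Ct^2 .$$

If $f_o\le A$, then $n\int\Delta^2f_o\le4AR$. The factor $R^{3/4}$ becomes $R^{1/2}$, and $t^2$ becomes $t$.

*Case 2: $T_K>nr_0^2$.* Put $\rho=T_K/n>r_0^2$. Both densities in $\Delta$ have squared norm at most $2A^2+2\rho\le C\rho$. By Lemma 1(d), $\|\Delta\|_\infty\le C\sqrt n\,\rho$, and hence $\int\Delta^2f_o\le C\sqrt n\,\rho^2$. For large $n$, (16) gives

$$n|\nu_j(\Delta)|\le CT_Kn^{-1/12}\le\tfrac\delta2T_K .$$

Now set $W_n=-\|f_o\|^2-\frac2J\sum_j\nu_j(\hat f_{j,K_j})$. Then

$$\mathrm{CVH}(K)-W_n-Q_n(K)=-\frac2J\sum_j\nu_j(\Delta_{j,K}),$$

and (13) follows. Applying (13) at $\hat K_n$ and at a minimizer of $Q_n$ gives (14). □

The main result follows.

**THEOREM 2** Let $f_o$ be any square integrable density on $\mathbb R^d$, and let the estimator, the groups, and $\mathcal K_n$ be as in Section 2. Then

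$$\frac{Q_n(\hat K_n)}{Q_n^*}\to1\ \text{ in probability}\qquad\text{if and only if}\qquad f_o\notin\bigcup_K\mathcal F_K .$$

More precisely, put $\kappa=1$ if $f_o$ is bounded and $\kappa=2$ otherwise.

(a) If $f_o$ belongs to no $\mathcal F_K$, then in probability

$$\sup_{K\in\mathcal K_n}\frac{|\mathrm{CVH}(K)-W_n-Q_n(K)|}{Q_n(K)}\to0\qquad\text{and}\qquad\frac{Q_n(\hat K_n)}{Q_n^*}\to1 .$$

(b) Both limits hold almost surely on the event that $nQ_n^*/\log^\kappa n\to\infty$. This event has probability one if $\log(1/B_K)=o(K^{d/(2\kappa)})$.

(c) If $f_o$ belongs to some $\mathcal F_K$, then $\liminf_nP[Q_n(\hat K_n)>LQ_n^*]>0$ for every $L>1$.

**Proof** (a) Fix $t$. By (12), with probability at least $1-Ce^{-t}$,

$$nQ_n^*\ge\inf_K\max\{nB_K,\ M_K/C-t\}.$$

By (5), every $B_K$ is positive, so the right side tends to infinity. Since $t$ is arbitrary, $nQ_n^*\to\infty$ in probability. Now use (13) and (14), with $t$ large and $\delta$ small.

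(b) Take $t=2\log n$ in Theorem 1 and apply the Borel–Cantelli lemma for each rational $\delta$. This proves the first statement.

For the second, fix $L$. The hypothesis and the monotonicity of $B_K$ give $Q_n(K)\ge B_K\ge n^{-o(1)}$, uniformly over those $K$ with $M_K\le L\log^\kappa n$. For the remaining $K$, (12) gives $nQ_n(K)\ge(L/C-2)\log^\kappa n$ for all large $n$, almost surely. Let $L\to\infty$.

(c) That cross-validation overfits a finite true model is familiar from linear regression (Shao, 1997). We argue by local alternatives, since the information matrix of the free version can be singular.

Let $f_o\in\mathcal F_{K_0}$ with $K_0\ge1$. In the free version, an affine change of variables preserves each $\mathcal F_K$ and multiplies CVH and $Q_n$ by the same constant. So in both versions we may take $f_o=(p_o^2+\epsilon_o)\phi$.

*Step 1: the alternatives.* Take $K_1\ge K_0$, a polynomial $q\in\mathcal P_{K_1}$ orthogonal to $p_o$, and $\gamma>0$. Put

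$$p_n=p_o\cos\frac\gamma{\sqrt n}+q\sin\frac\gamma{\sqrt n},\qquad f_n=(p_n^2+\epsilon_o)\phi\in\mathcal F_{K_1},\qquad z=2p_oq\phi .$$

The polynomial $\sqrt n(f_n-f_o)/\phi$ converges coefficientwise to $\gamma z/\phi$. Hence $\int(f_n-f_o)^2/f_o=O(1/n)$. Let $P_n$ and $P_o$ be the laws of the sample under $f_n$ and $f_o$. Their likelihood ratio has bounded second moment, so for all events $\Omega$,

$$P_n(\Omega)^2\le C_{q,\gamma}P_o(\Omega). \tag{17}$$

For a signed measure $\nu$, define the Hilbert norm

$$\|\nu\|_*=\sup\Big\{\Big|\int v\,e^{|x|^2/6}d\nu\Big|:\|v\|_{(1)}\le1\Big\}.$$

By (3), a unit mass at $x$ has norm at most $Ce^{|x|^2/6}$. Let $\mathbb P_j$ be the empirical measure of the $j$th training sample. Under $P_n$,

$$E\|\mathbb P_j-f_n\|_*^2\le\frac Cn\int e^{|x|^2/3}f_n. \tag{18}$$

The integral converges to a finite limit that does not depend on $q$ or $\gamma$.

*Step 2: a bound on the estimates.* Let $(K,g_n)$ be either $(K_0,f_o)$ or $(K_1,f_n)$. We claim that, with $P_n$-probability tending to one,

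$$\|\hat f_{j,K}-g_n\|\le C_K\|\mathbb P_j-g_n\|_*, \tag{19}$$

where $C_K$ depends only on $K$, $d$, and $\epsilon_o$. The argument uses normalized scores, as in Gassiat (2002). By (17), it suffices to work under $P_o$.

The maximized average log likelihood is at least that of $f_o$, which converges. The sample mean and covariance also converge. So (2) eventually confines the estimated location and scale to a compact set. On that set the uniform law of large numbers applies, with an envelope proportional to $1+|x|^2$, and the limiting criterion is maximized only where $f=f_o$. Therefore the estimated location tends to zero, the estimated scale tends to the identity, and $\rho:=\|\hat f_{j,K}-g_n\|\to0$.

Suppose that $\rho>0$, and put $u=(\hat f_{j,K}-g_n)/\rho$ and $s=u/g_n$. Apply Lemma 1(a) with $\bar\sigma^2=1.1$ and $a=0.45$. By Cauchy's estimates, $u$ and its derivatives up to order $d$ are bounded by $C_Ke^{-0.4|x|^2}$. Those of $1/g_n$ are bounded by a polynomial times $e^{|x|^2/2}$. So those of $s$ are bounded by $C_Ke^{|x|^2/8}$, and $\|se^{-|x|^2/6}\|_{(1)}\le C_K$. Since $\int sg_n=0$,

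$$\mathbb P_js\le C_K\|\mathbb P_j-g_n\|_* .$$

There is a ball $\Gamma$, depending only on $K$, $d$, and $\epsilon_o$, with $\int_\Gamma u^2\ge1/2$. On $\Gamma$ the possible functions $s$ are uniformly bounded and equicontinuous, and $\int_\Gamma s^2f_o$ is bounded away from zero. By the uniform law of large numbers, $\mathbb P_j(s^21_\Gamma)\ge c_K$ with probability tending to one. Also $\rho|s|\le1$ on $\Gamma$ eventually.

We have $\log(1+v)\le v$ for all $v>-1$, and $\log(1+v)\le v-v^2/4$ for $-1<v\le1$. Since $g_n\in\mathcal F_K$,

$$0\le\mathbb P_j\log(1+\rho s)\le\rho\,\mathbb P_js-c_K\rho^2/4 .$$

This proves (19).

*Step 3: comparison with the oracle.* All the $f_n$ belong to one class $\mathcal D_A$, with $A$ not depending on $\gamma$. Apply (14), with $\delta=1/3$ and a large fixed $t$, taking $f_n$ as the true density. Bound its oracle term by the error at $K_1$, using (18) and (19). We obtain a constant $L_1$, not depending on $\gamma$, such that for large $n$ the following hold together with (19), with $P_n$-probability at least $1/2$:

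$$\sqrt n\max_j\|\mathbb P_j-f_n\|_*\le L_1,\qquad\frac nJ\sum_j\|\hat f_{j,\hat K_n}-f_n\|^2\le L_1^2 .$$

Continue to measure $Q_n$ against $f_o$. On this event, the triangle inequality and (19) give

$$\sqrt{nQ_n(\hat K_n)}\ge\gamma\|z\|-L_1-1,\qquad\sqrt{nQ_n^*}\le\sqrt{nQ_n(K_0)}\le C_{K_0}(\gamma\|z\|_*+L_1+1).$$

Suppose that $\|z\|>\sqrt L\,C_{K_0}\|z\|_*$. For large $\gamma$ these inequalities imply $Q_n(\hat K_n)>LQ_n^*$, and (17) then gives (c).

It remains to make $\|z\|_*/\|z\|$ as small as we please. Choose a closed cube on which $p_o$ does not vanish. Let $z_l$ be a sine wave in the first coordinate with $l$ full periods on the cube, and zero elsewhere. Then $\int z_l=0$ and $\|z_l\|$ is constant, while integration by parts gives $\|z_l\|_*=O(1/l)$. The function $z_l/(2p_o\phi)$ is orthogonal to $p_o$, so it can be approximated in $\|\cdot\|_H$ by polynomials orthogonal to $p_o$. The map $q\mapsto2p_oq\phi$ is continuous from $\|\cdot\|_H$ to both $\|\cdot\|$ and $\|\cdot\|_*$, because $p_o^2\phi e^{|x|^2/3}$ is bounded. Normalizing a close approximation yields the required $q$ and $K_1$. □

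Assumption 2 of CG makes $nQ_n^*$ grow at least like a power of $n$. Part (b) therefore gives their almost sure conclusion for the unclipped estimator, without their Assumption 1. The next theorem shows that almost sure convergence does need some condition beyond that of part (a).

**THEOREM 3** Let $\mathcal F_\infty$ be the closure of $\bigcup_K\mathcal F_K$ in $L_1\cap L_2$. For every $f_o$ in a dense $G_\delta$ subset of $\mathcal F_\infty$, the density $f_o$ belongs to no $\mathcal F_K$, and yet almost surely $Q_n(\hat K_n)>2Q_n^*$ for infinitely many $n$.

**Proof** Let $\Omega_n(f)$ be the event $Q_n(\hat K_n)>2Q_n^*$ with errors measured against $f$, and let $P_f$ denote sampling from $f$.

If $f\in\bigcup_K\mathcal F_K$, Theorem 2(c) shows that $\Omega_n(f)$ occurs infinitely often with positive $P_f$-probability. Permuting finitely many of the consecutive blocks of $J$ observations leaves the groups unchanged for large $n$. By the Hewitt–Savage law, the probability is one.

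Let $f_k\to f$ in $L_1\cap L_2$. The inequality defining $\Omega_n(f)$ is strict, so $\Omega_n(f)\subset\liminf_k\Omega_n(f_k)$. The laws of any fixed number of observations converge in total variation. By Fatou's lemma, $P_f[\bigcup_{l\le n\le l'}\Omega_n(f)]$ is lower semicontinuous in $f$. Hence each set

$$O_l=\Big\{f\in\mathcal F_\infty:P_f\Big[\bigcup_{n\ge l}\Omega_n(f)\Big]>1-1/l\Big\}$$

is open. It contains $\bigcup_K\mathcal F_K$, so it is dense.

Each $\mathcal F_K$ is closed, by (5). It has empty interior, because one may add a small term of degree $K+1$ to $p$ and renormalize. By Baire's theorem, $\bigcap_lO_l\setminus\bigcup_K\mathcal F_K$ is the required set. □

Finally, cross-validation attains the rate of Section 5 without knowledge of $k$.

**COROLLARY 1** Let $d=1$, with location and scale fixed. Suppose that $f_o$ satisfies the conditions of Proposition 2, that $\sum_ii^k\theta_i^2<\infty$ for some $k\ge1$, and that $\mathcal K_n$ contains every positive integer up to $n^{2/3}$. Then, almost surely,

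$$\Big\|\frac1J\sum_j\hat f_{j,\hat K_n}-f_o\Big\|^2\le Q_n(\hat K_n)=O\big(n^{-2k/(2k+1)}\log^{3/2}n\big).$$

**Proof** The inequality is convexity. Apply Proposition 2 to each training sample with $K=\lfloor n^{2/(2k+1)}\rfloor$. Then use (14) with $t=2\log n$ and the Borel–Cantelli lemma. □

## 7 Extensions

CG raised two extensions of their theory, to multivariate iid data and to time series. Theorems 1 and 2 supply the first. The second is not covered here, because the coupling in Proposition 1 uses independence.

Our benchmark, like theirs, is the ISE of the training-sample estimates. We have not proved optimality for the estimate refitted to the full sample at $\hat K_n$, or for leave-one-out cross-validation. Either would require a comparison of global maximizers at different sample sizes.

The proofs also use $\epsilon_o>0$ throughout, and Lemma 3 uses global maximization. They do not apply to an arbitrary local maximum returned by a numerical routine.

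## 8 Conclusion

For iid data from a square integrable density, cross-validation with a fixed number of hold-out samples matches the training-sample oracle for the SNP estimator, in probability, exactly when the density is not an SNP density of finite degree. This holds in every dimension, with location and scale fixed or estimated. The reason is that an SNP estimate of degree $K$ incurs, with high probability, an ISE of order at least $K^{d/2}/n$. That error is large enough to dominate the noise in the cross-validation criterion.
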